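# The Particle Exponent of Polynomial-Time Sensor Selection, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC greedy maximization selects sensors whose information gain is at least $1-1/e$ times the optimum, less an additive error. Its confidence bounds become narrow only when the number of samples is comparable to $S$, the support size of the belief. We ask whether any efficient method can do with far fewer, when the sensors are known and conditionally independent and the belief is available only through independent *particles*. Apart from terms that do not depend on $S$, exhaustive search meets the same guarantee with $S^{0.633}$ particles. We prove that, unless NP = RP, every polynomial-time algorithm needs $S^{1-o(1)}$, even if $S$ counts all states. We also determine the whole tradeoff in terms of the support size. Unless NP = RP, the polynomial-time approximation threshold with $S^\theta$ particles, $0<\theta<1$, is exactly $(1-1/e)\theta$, whereas exhaustive search approaches the ratio $\theta$. If each sensor has at most $S^{1/j}$ observations for an integer $j$, and $\theta\le 1/j$, the threshold is exactly $(1-e^{-j})\theta$. Greedy maximization on the particle belief approaches both thresholds.

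## 1 Introduction

*Information gain* measures how much a set of sensors is expected to reduce the entropy of a hidden state. For conditionally independent sensors it is submodular, so choosing $k$ of $n$ sensors greedily yields at least a $1-1/e$ fraction of the best possible gain [Nemhauser et al., 1978; Krause and Guestrin, 2005].

In large tracking problems, however, the belief about the state is represented by particles, and information gain can only be estimated. Satsangi, Whiteson and Oliehoek [2016] introduced *PAC greedy maximization* for this situation. It keeps the factor $1-1/e$ while working from confidence bounds. With $M$ samples and a belief supported on $S$ states, the width of their bounds includes the bias term $\log(1+(S-1)/M)$, which is small only if $M=\Omega(S)$.

Better entropy estimators cannot save much, since estimating entropy to constant accuracy takes $\Omega(S/\log S)$ samples [Valiant and Valiant, 2011]. But this does not settle the cost of *selection*. An algorithm that only has to return a good set need never learn the value of that set. Indeed, exhaustive search over sensor sets achieves the factor $1-1/e$ with about $S^{0.633}$ particles.

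In this paper, we show that efficient algorithms cannot obtain this saving unless NP = RP. Having only $S^\theta$ particles costs at most a factor $\theta$, and having only polynomial time costs a factor $1-1/e$. One might hope to pay only the worse of the two. We prove that the losses multiply, so that no polynomial-time algorithm has a ratio above $(1-1/e)\theta$. In particular, the linear dependence on $S$ in PAC greedy maximization has the best possible exponent. The gap persists for weaker guarantees: the ratio $1/2$ has particle exponent $0.790\ldots$ in polynomial time and at most $1/2$ in unlimited time.

We also measure the effect of the observation alphabet. A camera that reports position but not velocity, for example, has polynomially fewer observations than there are states. For alphabets of size at most $S^{1/j}$, our limit on the ratio becomes $(1-e^{-j})\theta$.

Finally, we give a matching analysis of greedy maximization on the particle belief. It holds for arbitrary noisy, conditionally independent sensors whenever $\theta\le 1/j$.

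## 2 Background

Let $s$ be a hidden state in a finite set $\mathcal S$, distributed according to a belief $b$. Each sensor $i\in\mathcal X=\{1,\dots,n\}$ produces an observation $z_i\in\Omega_i$, and the observations are independent given $s$. For $\mathcal A\subseteq\mathcal X$, the information gain is
$$F(\mathcal A)=H_b(s)-H_b(s\mid \mathbf z_{\mathcal A})=I(s;\mathbf z_{\mathcal A}).$$
This function is non-negative, monotone and submodular [Krause and Guestrin, 2005]. Write $\Delta_F(i|\mathcal A)=F(\mathcal A\cup i)-F(\mathcal A)$, and let $\mathcal A^*$ maximize $F$ among sets of size at most $k\le n$. Logarithms are natural, $x_+=\max(x,0)$, and $[R]=\{1,\dots,R\}$.

Besides the inequalities of Hoeffding and McDiarmid, we use two known results.

**Theorem 1** (Feige, 1998, Theorem 5.3 and its proof). *Fix $\gamma_0>0$. Given a set $U$, an integer $k$, and a family $\mathcal C$ of subsets of $U$, each of size $|U|/k$, it is NP-hard to distinguish between two cases:*

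- *Yes: some $k$ members of $\mathcal C$ partition $U$.*
- *No: any $k$ members cover at most a fraction $1-1/e+\gamma_0$ of $U$.*

**Theorem 2** (Paninski, 2003). *If $\hat b$ is the empirical distribution of $M$ independent samples from $b$, and $|\mathrm{supp}(b)|\le S$, then $H_b(s)-\mathbb E H_{\hat b}(s)\le\log(1+(S-1)/M)$.*

## 3 Problem Setting

An algorithm receives the tables $\Pr(z_i|s)$, the budget $k$, and an integer $S$ written in unary. It must return a set of at most $k$ sensors.

**Assumption 1.** The belief satisfies $|\mathrm{supp}(b)|\le S$. The algorithm's only access to $b$ is a sequence of $M$ independent particles $s^1,\dots,s^M\sim b$.

The algorithm may be randomized. It may simulate sensors, cluster observations, and reweight or reject particles in any way. If it produces posterior samples by rejection, every draw from $b$ counts towards $M$. Our lower bounds do not apply to algorithms that are given $b$ itself, or exact posterior samples for free.

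For an integer $j\ge2$, an instance has *order $j$* if $|\Omega_i|\le S^{1/j}$ for every $i$. Every instance has order 1, whatever its alphabets. Increasing $S$ preserves both the order and Assumption 1.

## 4 Method

The algorithm that matches our lower bounds treats the particles as if they were the belief and makes no correction for bias. Let $J$ be uniform on $[M]$, generate $\mathbf z$ from $s^J$, and, with the particles held fixed, put
$$\hat F(\mathcal A)=I(J;\mathbf z_{\mathcal A})=\log M-H(J\mid\mathbf z_{\mathcal A}).$$
This is the information gain under the empirical belief $\hat b$.

For one simulated observation, the posterior entropy of $J$ lies in $[0,\log M]$ and takes $O(Mk)$ operations to compute. By Hoeffding's inequality, $O(\epsilon_1^{-2}\log^2M\log(2/\delta'))$ simulations estimate $\hat F(\mathcal A)$ within $\epsilon_1$ with probability $1-\delta'$. They use no further particles.

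**Algorithm 1:** `particle-greedy-max`$(M,k,\epsilon,\delta)$

1. Draw $M$ particles. Set $\mathcal A^P\leftarrow\emptyset$ and $\epsilon_1\leftarrow\epsilon/(8k)$.
2. Repeat $k$ times: estimate $\hat F(\mathcal A^P\cup i)$ within $\epsilon_1$ for each $i\notin\mathcal A^P$, and add a sensor with the largest estimate.
3. Return $\mathcal A^P$.

Each estimate is allowed failure probability $\delta/(2nk)$. By *exhaustive search* we mean the variant that estimates $\hat F$ within $\epsilon_1$ on every set of size at most $k$, with total failure probability $\delta/2$, and returns the best.

## 5 PAC Bounds

In this section, we analyze both algorithms through $F_M=\mathbb E\hat F$, where the expectation is over the particles.

**Lemma 1.** *$F_M$ is monotone and submodular, $F_M(\emptyset)=0$, and $0\le F-F_M\le S/M$. For each $\mathcal A$,*
$$\Pr\big(|\hat F(\mathcal A)-F_M(\mathcal A)|>\epsilon_1\big)\le2\exp\big(-2M\epsilon_1^2/(1+\log M)^2\big).$$

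*Proof.* The first three properties pass from $\hat F$ to its mean. Since $H(\mathbf z_{\mathcal A}|s)$ is linear in the belief,
$$F(\mathcal A)-F_M(\mathcal A)=I(s^1,\dots,s^M;\mathbf z_{\mathcal A})\le I(s^1,\dots,s^M;s^J)=H_b(s)-\mathbb EH_{\hat b}(s).$$
Theorem 2 bounds this by $S/M$.

Now fix $m$ and let $B$ indicate $J=m$. By the chain rule,
$$\hat F(\mathcal A)=I(B;\mathbf z_{\mathcal A})+(1-1/M)\,I(J;\mathbf z_{\mathcal A}\mid B=0).$$
The second term does not involve $s^m$. The first lies between $0$ and $H(B)\le(1+\log M)/M$. McDiarmid's inequality gives the tail bound. ∎

The information carried by a particular observation can be negative. The next lemma replaces it by a non-negative quantity with almost the same mean.

**Lemma 2.** *Let $d$ be a random variable with finitely many values and $\mathbb Ee^{-d}\le1$. Then $\mathbb E(d-1)_+\le\mathbb Ed$. Moreover, for each $\tau\in(0,1]$ there is a number $\kappa\in[0,2]$ such that $D=(d-1)_++\kappa$ satisfies*
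$$\mathbb Ee^{\tau(d-D)}\le1\qquad\text{and}\qquad\mathbb ED\le(1+3\tau)\,\mathbb Ed.$$

*Proof.* Let $\omega(x)=x+e^{-x}-1$. Then $\omega(x)\ge(x-1)_+$ and $\mathbb E\omega(d)\le\mathbb Ed$, which proves the first claim.

Put $Z=\min(d,1)$ and $\kappa=(\mathbb Ee^{\tau Z}-1)/\tau$. Then $\kappa\le e-1$ and $\kappa\ge\mathbb EZ\ge\mathbb E(1-e^{-d})\ge0$. Since $d-D=Z-\kappa$,
$$\mathbb Ee^{\tau(d-D)}=(1+\tau\kappa)e^{-\tau\kappa}\le1.$$

As $e^x-1-x\le x^2$ for $x\le1$, we have $\mathbb ED-\mathbb Ed=\kappa-\mathbb EZ\le\tau\mathbb EZ^2$. Finally, $Z^2\le3\omega(d)$, because $\omega(x)\ge x^2/3$ for $x\le1$ and $\omega(x)\ge1/e$ for $x\ge1$. ∎

We can now relate the true value of any set to the marginal gains that the particles reveal.

**Lemma 3.** *Consider an instance of order $j$. Let $\eta\in(0,1/2]$ and $\tau\in(0,1]$, and put*
$$T=\log(1/\eta),\qquad \ell=\tfrac1j\log S+T+2/\tau.$$
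*Suppose $\sigma\in(0,1]$ satisfies $\sigma\ell\le\log M-T-2$. Then for all $\mathcal A,\mathcal O\subseteq\mathcal X$ with $|\mathcal O|\le k$,*
$$\sigma F(\mathcal O)\le jF_M(\mathcal A)+(1+3\tau)\sum_{i\in\mathcal O\setminus\mathcal A}\Delta_{F_M}(i|\mathcal A)+7k\eta.$$

*Proof.* Draw the particles, set $s=s^1$, and generate $\mathbf z$ from $s$. For any set $\mathcal B$, define
$$\hat P(\mathbf z_{\mathcal B})=\frac1M\sum_{m=1}^M\Pr(\mathbf z_{\mathcal B}|s^m),\qquad
\check P(\mathbf z_{\mathcal B})=\frac1M\sum_{m=2}^M\Pr(\mathbf z_{\mathcal B}|s^m),\qquad
g_{\mathcal B}=\log\frac{\Pr(\mathbf z_{\mathcal B}|s)}{\hat P(\mathbf z_{\mathcal B})}.$$
By symmetry among the particles, $\mathbb Eg_{\mathcal B}=F_M(\mathcal B)$. Since $\hat P-\check P=e^{g_{\mathcal B}}\hat P/M$,
$$g_{\mathcal B}\le\log M-T\quad\Longrightarrow\quad(1-\eta)\hat P(\mathbf z_{\mathcal B})\le\check P(\mathbf z_{\mathcal B})\le\hat P(\mathbf z_{\mathcal B}).\tag{1}$$

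Below, $i$ ranges over $\mathcal O\setminus\mathcal A$. Write $g=g_{\mathcal A}$ and
$$d_i=g_{\mathcal A\cup i}-g=\log\frac{\Pr(z_i|s)}{\hat P(z_i|\mathbf z_{\mathcal A})}.$$
Given the particles and $\mathbf z_{\mathcal A}$, the $d_i$ are independent and each satisfies the hypothesis of Lemma 2. Applying that lemma conditionally gives variables $D_i$ with $(d_i-1)_+\le D_i\le(d_i-1)_++2$ and
$$\mathbb Ee^{\tau\sum_i(d_i-D_i)}\le1,\qquad\mathbb ED_i\le(1+3\tau)\Delta_{F_M}(i|\mathcal A).\tag{2}$$
Also $\mathbb Ee^{-g}\le1$, so $\mathbb E(g-1)_+\le F_M(\mathcal A)$.

The rest of the proof has two parts. Part A bounds $F(\mathcal O)$ by the truncated mean of a variable $Y$. Part B bounds the truncated variable on every outcome.

**Part A.** Define a prediction of $z_i$ from the other particles:
$$Q_i(z_i|\mathbf z_{\mathcal A})=(1-\eta)\frac{\check P(\mathbf z_{\mathcal A\cup i})}{\check P(\mathbf z_{\mathcal A})}+\frac{\eta}{|\Omega_i|}.$$
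If $\check P(\mathbf z_{\mathcal A})=0$, take $Q_i$ uniform. Put
$$\imath=\log\frac{\Pr(\mathbf z_{\mathcal A\cup\mathcal O}|s)}{\Pr(\mathbf z_{\mathcal A\cup\mathcal O})},\qquad
X=\log\frac{\Pr(\mathbf z_{\mathcal A}|s)}{\check P(\mathbf z_{\mathcal A})}+\sum_i\log\frac{\Pr(z_i|s)}{Q_i(z_i|\mathbf z_{\mathcal A})},\qquad
Y=X+\sum_i(D_i-d_i),$$
allowing $X=Y=+\infty$.

The measure $\check P\prod_iQ_i$ has total mass at most one. It is determined by $s^2,\dots,s^M$, which are independent of $\mathbf z$. Hence $\mathbb Ee^{\imath-X}\le1$, and Jensen's inequality gives $\mathbb Ee^{\tau(\imath-X)}\le1$. By (2) and the Cauchy–Schwarz inequality, $\mathbb Ee^{\tau(\imath-Y)/2}\le1$.

On every outcome,
$$\imath\le\min(Y,\imath+2/\tau)+\tfrac2\tau\big(e^{\tau(\imath-Y)/2}-1\big),$$
as one sees by considering each argument of the minimum. Therefore $F(\mathcal O)\le\mathbb E\imath\le\mathbb E\min(Y,\imath+2/\tau)$.

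Next, $\imath\le\log(1/b(s))$, and $\Pr(b(s)<e^{-t}/S)\le e^{-t}$ for all $t$. Thus $\mathbb E(\imath-\log S-T)_+\le\eta$. Since $j\ell\ge\log S+T+2/\tau$, we obtain
$$F(\mathcal O)\le\mathbb E\min(Y,j\ell)+\eta.\tag{3}$$

**Part B.** We claim that, on every outcome,
$$\sigma\min(Y,j\ell)\le\sum_iD_i+\sigma g+(j-\sigma)(g-1)_++(4k+2)\eta.\tag{4}$$
Note that $\sigma g+(j-\sigma)(g-1)_+\ge j(g-1)$. Call $i$ *saturated* if $g+d_i>\log M-T$. A saturated sensor satisfies
$$D_i\ge d_i-1\ge\sigma\ell-(g-1).\tag{5}$$

If $g>\log M-T$, then $g-1\ge\sigma\ell$, so the right side of (4) is at least $j\sigma\ell$. If at least $j$ sensors are saturated, summing (5) over $j$ of them gives the same conclusion.

In the remaining case, $g\le\log M-T$ and the number $r$ of saturated sensors is at most $j-1$. We bound the terms of $Y$ separately.

- By (1) and $-\log(1-\eta)\le2\eta$, the first term of $X$ is at most $g+2\eta$.
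- If $i$ is unsaturated, (1) gives $Q_i\ge(1-\eta)^2\hat P(z_i|\mathbf z_{\mathcal A})$. So $i$ contributes at most $D_i+4\eta$ to $Y$.
- If $i$ is saturated, then $d_i>0$, so $D_i-d_i\le2$. Also $j\ge2$, because $r\ge1$. So $i$ contributes at most $\log|\Omega_i|+T+2\le\ell$.

Multiplying by $\sigma\le1$ and using (5),
$$\sigma Y\le\sigma g+\sum_iD_i+r(g-1)+(4k+2)\eta.$$
Since $r\le j-1\le j-\sigma$, this proves (4).

Taking expectations in (4) and applying (2) and (3) proves the lemma. ∎

**Theorem 3.** *Fix an integer $j\ge1$ and numbers $\theta\in(0,1]$ and $\gamma>0$. There is a constant $C$ such that the following hold under Assumption 1, for all $\epsilon,\delta\in(0,1]$ and with $W=2k\log(4n/\delta)/\epsilon$. Each inequality holds with probability at least $1-\delta$.*

*(a) If $\theta\le1/j$ and the instance has order $j$, Algorithm 1 with $M=\lceil\max(S,W^C)^\theta\rceil$ gives*
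$$F(\mathcal A^P)\ge\big((1-e^{-j})\theta-\gamma\big)F(\mathcal A^*)-\epsilon.$$

*(b) On every instance, exhaustive search with the same $M$ returns a set of value at least $(\theta-\gamma)F(\mathcal A^*)-\epsilon$.*

*(c) On every instance, Algorithm 1 with $M=\lceil\max(2S/\epsilon,W^C)\rceil$ gives $F(\mathcal A^P)\ge(1-e^{-1})F(\mathcal A^*)-\epsilon$.*

*Proof.* Take $C$ large. By Lemma 1 and a union bound over at most $(n+1)^k$ sets, with probability at least $1-\delta$ every estimate used is within $2\epsilon_1$ of the corresponding value of $F_M$. Assume this event.

(a) We may assume $\gamma<\theta$. By increasing $S$, we may also assume $S\ge W^C$. Choose a constant $\tau\in(0,1]$ with $e^{-j/(1+3\tau)}\le e^{-j}+\gamma/2$, and put $\eta=\epsilon/(14k)$ and $\sigma=j(\theta-\gamma/2)$. The hypothesis of Lemma 3 holds once $(\gamma/2)\log S\ge2T+2/\tau+2$, which is true for large $C$.

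Let $V=(\theta-\gamma/2)F(\mathcal A^*)-\epsilon/2$. Let $\mathcal A_m$ be the set after $m$ steps, and put $\beta_m=(V-F_M(\mathcal A_m))_+$. By Lemma 3 with $\mathcal O=\mathcal A^*$, some sensor has marginal gain at least $x\beta_m$, where $x=j/((1+3\tau)k)$. The selected sensor falls short of the best by at most $4\epsilon_1$, so
$$\beta_{m+1}\le(1-x)_+\beta_m+4\epsilon_1\le e^{-x}\beta_m+4\epsilon_1.$$
Iterating and using $F\ge F_M$ gives $F(\mathcal A^P)\ge(1-e^{-xk})V-\epsilon/2$; this is trivial if $V\le0$. Our choice of $\tau$ gives (a).

(b) Use the same parameters with $j=1$. Lemma 3 with $\mathcal A=\mathcal O=\mathcal A^*$ gives $F_M(\mathcal A^*)\ge V$. The returned set has $F\ge F_M\ge V-4\epsilon_1$.

(c) By Lemma 1, $F_M(\mathcal A^*)\ge F(\mathcal A^*)-\epsilon/2$. Take this last quantity as $V$. Monotonicity and submodularity of $F_M$ give the recursion in (a) with $x=1/k$. ∎

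## 6 Lower Bounds

In this section, we show that no polynomial-time algorithm improves on Theorem 3(a), unless NP = RP.

The construction makes $R$ copies of each set in a coverage instance, and each copy is a sensor. All copies reveal the same information, worth about $\theta\log S$. The copies with one secret index also reveal the rest of the state. An optimal solution uses the secret copies of a perfect cover. The particles do not disclose the secret index, so an algorithm can collect little beyond the shared information. To collect even that, it still has to solve the coverage problem.

### 6.1 Hiding the Informative Copy

We need a belief in which one of $R$ readings is fresh randomness, while the others are almost determined by a label $x$. Two particles with the same label would normally expose the fresh reading. We mask such collisions with a small mass of labels at which other readings are fresh. This adapts the moment-matching method of Raskhodnikova et al. [2009], Valiant [2011], and Wu and Yang [2016].

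**Lemma 4.** *Fix an integer $R\ge2$ and $\mu\in(0,1)$. For each $K$, each finite set $\mathcal Y$, and each $a\in[R]$, there is a random distribution $b_a$ on tuples $(x,y_1,\dots,y_R)\in[K]\times\mathcal Y^R$. It has support size at most $K|\mathcal Y|$ and can be generated in time polynomial in $K|\mathcal Y|$. As $K\to\infty$, uniformly in $\mathcal Y$:*

*(i) With probability $1-o(1)$, the entropies under $b_a$ satisfy*
$$H(x,y_a)\ge\log K+(1-\tfrac1R)\log|\mathcal Y|-O(1),\qquad H\big((y_r)_{r\ne a}\mid x\big)\le\tfrac1R\log|\mathcal Y|.$$

*(ii) Draw $b_a$ and then $M\le K^{1-\mu}$ particles from it. The laws of the particles for any two values of $a$ are at total variation distance $o(1)$.*

*Proof.* Choose an integer $m\ge2$ with $\mu(m+1)>1$. Put $\xi=2^{-m}R^{-2}$ and, for $0\le i<m$,
$$w_i=\xi+i,\qquad c_i=\binom{m-1}{i}w_i^{-2}.$$
A finite difference of order $m-1$ annihilates polynomials of degree at most $m-2$. Hence
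$$\sum_i(-1)^ic_iw_i^h=0\qquad\text{for }2\le h\le m.\tag{6}$$

Call a pair $(i,r)$ *allowed* if $i$ is even and $r=a$, or if $i$ is odd and $r\ne a$. Independently for each $x\in[K]$, draw an allowed pair $(i_x,r_x)$, giving the pair $(i,r)$ probability $c_i/Z$. The normalizer $Z$ does not depend on $a$, and $Z\ge\sum_ic_i$. Also draw independent uniform vectors $v_x\in\mathcal Y^R$.

The distribution $b_a$ picks $x$ with probability proportional to $w_{i_x}$. It sets $y_r=v_{x,r}$ for $r\ne r_x$ and draws $y_{r_x}$ uniformly from $\mathcal Y$.

(i) We have
$$\mathbb E\big[w_{i_x}\mathbf 1(r_x=a)\big]\ge\frac1{\xi Z},\qquad\mathbb E\big[w_{i_x}\mathbf 1(r_x\ne a)\big]\le\frac{R2^{m-2}}Z.$$
The second expectation is at most $1/(4R)$ times the first. By the law of large numbers, with probability $1-o(1)$ the labels with $r_x\ne a$ have total mass $\zeta\le1/R$. Now
$$H(y_a|x)=(1-\zeta)\log|\mathcal Y|,\qquad H\big((y_r)_{r\ne a}\mid x\big)=\zeta\log|\mathcal Y|.$$
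Each label has mass at most $m/(\xi K)$, so $H(x)\ge\log K-O(1)$.

(ii) Put $\rho=2K^{-\mu}/\xi$. Let each label $x$ independently emit a Poisson number of particles with mean $\rho w_{i_x}$. The total number is Poisson with mean at least $2K^{1-\mu}$, so it is at least $M$ with probability $1-o(1)$, uniformly in the weights. Given the random choices defining $b_a$ and the total number, the particles in random order are independent draws from $b_a$. It therefore suffices to compare the Poisson experiments.

After averaging over the choices defining $b_a$, the records of the $K$ labels are independent. Let $L_{r,t}$ be the law of the readings of $t$ particles from one label, given $r_x=r$. A single particle has uniform readings, so $L_{r,0}$ and $L_{r,1}$ do not depend on $r$. The laws of one record under $a$ and $a'$ thus differ by
$$\sum_{t\ge2}e_t\,(L_{a,t}-L_{a',t}),\qquad\text{where}\quad e_t=\frac1Z\sum_i(-1)^ic_i\,e^{-\rho w_i}\frac{(\rho w_i)^t}{t!}.$$
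Expand the exponentials. By (6), all terms of degree at most $m$ in $\rho$ cancel. Since $w_i\le m$,
$$\sum_{t\ge2}|e_t|\le\sum_{h>m}\frac{(2\rho m)^h}{h!}=O\big(K^{-\mu(m+1)}\big)=o(1/K).$$
Summing over the $K$ labels proves (ii). ∎

### 6.2 The Reduction

Fix integers $j,q\ge1$ and $p,R\ge2$. Take a coverage instance $(U,\mathcal C,k)$ as in Theorem 1, and let $N$ be its input length, so that $N\ge|U|,|\mathcal C|$. We build a sensor selection instance with budget $k$.

- **States.** A state is $(u,x,y_1,\dots,y_R)$, with $u\in U^j$, $x\in[N^p]^j$ and each $y_r\in[N^q]^j$.
- **Sensors.** There is a sensor $(E,r)$ for each $E\in\mathcal C$ and $r\in[R]$. It reports $(l,x_l,y_{r,l})$ for the smallest $l\in[j]$ with $u_l\in E$. If there is no such $l$, it reports a blank.
- **Belief.** Choose $a\in[R]$ uniformly. Generate $b_a$ from Lemma 4 with $K=N^{jp}$, $\mathcal Y=[N^q]^j$ and $\mu=1/p$. Under $b$, the tuple $(x,y_1,\dots,y_R)$ has law $b_a$, and $u$ is uniform and independent of it.

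Set $S=N^{j(1+p+q)}$, which bounds the support of $b$. The sensors are noiseless, and their tables do not depend on $a$. For large $N$,
$$|\Omega_i|\le jN^{p+q}+1\le S^{1/j},\qquad n\le N^2,\qquad|\mathcal S|\le N^{j(1+p+Rq)}.$$
The tables can therefore be written down in polynomial time.

**Lemma 5.** *Let $\alpha\in(0,1]$ satisfy*
$$\alpha(p+q)>(1-e^{-j})p+6q/R+3.\tag{7}$$
*Suppose that on these instances, for all large $N$, a polynomial-time algorithm uses at most $N^{j(p-1)}$ particles and returns $\mathcal A$ with $F(\mathcal A)\ge\alpha F(\mathcal A^*)-j\log N$ with probability at least $2/3$. Then NP = RP.*

*Proof.* Write $\Lambda=j\log N$. Coverage instances with $k$ below any fixed constant can be solved by enumeration, so assume that $k$, and hence $N$, is large. Suppose for now that the event in Lemma 4(i) holds.

We first bound the optimum on a Yes instance. Select the sensors $(E,a)$ for the sets $E$ of the partition. With probability at least $1-j^2/k$, the elements $u_1,\dots,u_j$ lie in different parts, and then the observations determine $(x,y_a)$. For noiseless sensors, $F(\mathcal A)=H(\mathbf z_{\mathcal A})\ge H(\mathbf z_{\mathcal A}|u)$. Hence
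$$F(\mathcal A^*)\ge(1-j^2/k)\,H(x,y_a)\ge(p+q-q/R-1)\Lambda.\tag{8}$$

Next, consider any $\mathcal A$ with $|\mathcal A|\le k$. Let $\pi$ be the fraction of $U$ covered by the sets appearing in $\mathcal A$. Let $\nu k$ be the number of its sensors with index $a$. The sets of these sensors cover at most a fraction $\nu$ of $U$.

Condition on $u$. If no $u_l$ is covered, all observations are blank. Otherwise, they are determined by $x$, by $(y_r)_{r\ne a}$, and by those $y_{a,l}$ for which $u_l$ is covered by a sensor of index $a$. The expected number of such $l$ is at most $j\nu$. Thus
$$F(\mathcal A)\le H(u)+H(\mathbf z_{\mathcal A}|u)\le\Big(1+\big(1-(1-\pi)^j\big)p+q/R+\nu q\Big)\Lambda.\tag{9}$$

Now run the algorithm on a Yes instance. By Lemma 4(ii), its output is independent of $a$ up to total variation $o(1)$. Hence $\mathbb E\nu\le1/R+o(1)$, and Markov's inequality gives $\Pr(\nu>4/R)\le1/4+o(1)$. So with probability at least $2/3-1/4-o(1)>1/3$, the event in Lemma 4(i) holds, the algorithm meets its guarantee, and $\nu\le4/R$. In that case (8) and (9) give
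$$\big(1-(1-\pi)^j\big)p\ge\alpha(p+q)-6q/R-3.$$
By (7), this forces $\pi>1-1/e+\gamma_0$ for some $\gamma_0>0$ that depends only on $\alpha,j,p,q,R$.

Apply Theorem 1 with this $\gamma_0$. Given a coverage instance, generate the tables, the belief and the particles, run the algorithm, and accept if $\pi>1-1/e+\gamma_0$. None of these steps needs the partition. Sampling with fair bits introduces only exponentially small error. The test runs in polynomial time, accepts Yes instances with probability at least $1/3$, and never accepts a No instance. ∎

**Theorem 4.** *Assume NP ≠ RP, and fix $\theta\in(0,1)$ and $c\ge0$.*

*(a) Let $j\ge1$ be an integer and $(1-e^{-j})\theta<\alpha\le1$. There is $\beta>0$ such that no polynomial-time algorithm with $S^\theta n^c$ particles achieves*
$$F(\mathcal A)\ge\alpha F(\mathcal A^*)-\beta\log S$$
*with probability $2/3$ on all instances with sufficiently large $S$. This holds even for noiseless sensors with at most $S^{1/j}$ observations each.*

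*(b) There is $\beta>0$ such that no polynomial-time algorithm with $|\mathcal S|^\theta n^c$ particles achieves*
$$F(\mathcal A)\ge(1-e^{-1})F(\mathcal A^*)-\beta\log|\mathcal S|$$
*with probability $2/3$ on all instances with sufficiently many states.*

*Proof.* (a) Choose a rational $\theta'\in(\theta,1)$ and an integer $R$ with $\alpha>(1-e^{-j})\theta'+6/R$. Take integers with $p/(p+q)=\theta'$. If $p+q$ is large enough, then (7) holds and $\theta(1+p+q)+2c\le p-1$. The latter gives $S^\theta n^c\le N^{j(p-1)}$. Put $\beta=1/(1+p+q)$ and apply Lemma 5.

(b) Take $j=1$, $q=10$, $R=20$ and $\alpha=1-1/e$. Condition (7) becomes $10(1-1/e)>6$, which is true for every $p$. Here $|\mathcal S|\le N^{p+201}$. Choose $p$ with $\theta(p+201)+2c\le p-1$, put $\beta=1/(p+201)$, and apply Lemma 5. ∎

Our last theorem combines the upper and lower bounds. Consider algorithms that return $\mathcal A$ with $F(\mathcal A)\ge\alpha F(\mathcal A^*)-1$ with probability at least $2/3$. The *particle exponent* of $\alpha$ is the infimum of those $\theta$ for which such an algorithm needs only $S^\theta n^{O(1)}$ particles.

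**Theorem 5.** *Assume NP ≠ RP. Let $0<\alpha<(1-e^{-j})/j$, or let $j=1$ and $\alpha=1-1/e$. On instances of order $j$ satisfying Assumption 1, the particle exponent of $\alpha$ for polynomial-time algorithms is exactly*
$$\frac{\alpha}{1-e^{-j}}.$$
*Without a time limit, it is at most $\alpha$.*

*Proof.* Theorem 4(a) excludes every smaller exponent. If $\alpha<(1-e^{-j})/j$, Theorem 3(a) with small $\gamma$ achieves every exponent in $(\alpha/(1-e^{-j}),1/j]$. Theorem 3(c) covers $j=1$ and $\alpha=1-1/e$. Theorem 3(b) gives the last claim. ∎

## 7 Related Work

Krause and Guestrin [2005] showed that the factor $1-1/e$ for information gain cannot be improved in polynomial time unless P = NP. They also gave a sampling method that relies on exact inference. Satsangi et al. [2016] replaced exact posterior entropies by biased estimates with confidence bounds. Neither work bounds from below the number of samples that selection requires.

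The sample complexity of *estimating* entropy is well understood, for additive error [Valiant and Valiant, 2011; Wu and Yang, 2016] and for multiplicative error [Batu et al., 2005; Valiant, 2011]. McAllester and Stratos [2020] showed that distribution-free lower confidence bounds on mutual information are $O(\log M)$. These results are statistical and apply regardless of running time. By Theorem 3(b), no argument of that kind alone can prove Theorem 4.

The function $F_M$ is the InfoNCE objective with the optimal critic [van den Oord et al., 2018], known in experimental design as the prior contrastive bound [Foster et al., 2020]. The inequality $F_M\le F$ is standard there. For a uniform belief and sampling without replacement, Theorem 1.1 of Bristiel and Caputo [2021] implies $F_M\ge(\log M/\log S)F$. The case of Lemma 3 used for exhaustive search is an approximate version of this for arbitrary beliefs, and we use it as a benchmark. Our main contributions are the computational lower bound and the marginal-gain inequality that matches it for each $j$.

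Gaps between statistical and computational sample complexity are usually based on average-case assumptions, as in Berthet and Rigollet [2013]. Blanc et al. [2025] obtained such gaps from NP-hardness, for concept classes built from NP verifiers. Our gap also rests on NP ≠ RP, and it arises in a standard optimization problem. Balkanski et al. [2017] study a different sampling model, in which an algorithm sees the values of a submodular function on random sets.

## 8 Conclusions & Future Work

When the belief is available only through particles, and unless NP = RP, no polynomial-time method keeps the guarantee of PAC greedy maximization with $S^{1-\Omega(1)}$ particles. The obstacle is computational, since exhaustive search needs only about $S^{0.633}$. For unrestricted alphabets, greedy maximization on the particle belief has the optimal polynomial-time exponent at every ratio up to $1-1/e$.

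Our hard instances have a growing budget $k$. This is necessary, because exhaustive search takes polynomial time when $k$ is fixed. For alphabets of size $S^{1/j}$ with $j\ge2$ and $\theta>1/j$, Theorem 4 still separates efficient algorithms from exhaustive search, but we have not determined the exact threshold. It also remains open for alphabet exponents that are not reciprocals of integers.
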